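\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}

\newcommand{\sectionheadline}[1]{\paragraph{\textbf{#1.}}}
\newcommand{\val}{\mathrm{Val}}
\newcommand{\rval}{\mathrm{RVal}}

\title{Nearly Tight Bounds for Path-based Robust Flows\\ with Regular and Exposed Arcs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust flow is assigned to paths before it is known which arcs fail.
If any $k$ arcs may fail, then $k+1$ paths suffice to guarantee a positive throughput whenever this is possible at all, and the best guarantee is within a factor $k+1$ of the network interdiction value.
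Mies, Peis and Wierz suggested a finer model in which $j$ regular and $k$ exposed arcs fail.
We show that in this model both the number of paths and the factor are at most $(k+1)(j+1)^{k+1}$ in every directed network.
For every fixed $k$, we construct acyclic unit-capacity networks which attain this bound up to a factor $O(\log^k j)$.
Thus, each exposed failure raises the worst-case exponent of $j$ by exactly one.

The construction also yields two-class instances with $O(k)$ nodes and $j=O(k^2)$ on which simultaneous primal and dual separation needs at least $2^k$ paths and $2^k/\gamma$ scenarios to certify an approximation ratio $\gamma$.
In $s$-$t$-planar networks, by contrast, the worst-case number of paths and the worst-case factor are both exactly $(j+1)(k+1)$.
\end{abstract}

\section{Introduction}

In the $k$-robust flow problem, a planner sends flow along $s$-$t$-paths of a capacitated network.
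Afterwards, $k$ arcs fail and all flow on the affected paths is lost.
The linear program which maximizes the remaining flow has one variable per path and one constraint per failure scenario.
\citet{mpw} solve it by generating variables and constraints simultaneously, and they observe that few of either are needed on their test instances.

Two general facts explain why a very small part of this linear program already carries useful information.
On the primal side, Menger's theorem shows that $k+1$ paths suffice to obtain a positive robust value, unless the optimum is zero.
On the dual side, the best single scenario gives an upper bound, the network interdiction value, which exceeds the optimum by a factor of at most $k+1$ \citep{bno}.
We call the ratio of these two values the interdiction gap.

The model treats all arcs as equally vulnerable.
To describe the uncertainty in more detail, \citet[Section~5]{mpw} propose a hybrid model which weights the worst cases of several groups of scenarios.
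As a concrete refinement, they suggest distinguishing regular from exposed arcs and grouping the scenarios in which $j$ regular and $k$ exposed arcs fail.
They analyze the statistical cost of a finer grouping.
We study its structural cost, which is already present when all weight is put on one group.

One might expect the factor $k+1$ to be replaced by $(j+1)(k+1)$.
This turns out to be correct for $s$-$t$-planar networks and far from correct in general, where the answer is about $j^{k+1}$ for fixed $k$.

\sectionheadline{Related work}

Path-based robust flows go back to \citet{aneja}.
\citet{bno} prove the bound $k+1$ on the interdiction gap for a single class of arcs and show that it is tight.
They also identify the gap with the advantage which an interdictor gains by randomizing.
The single-class problem is NP-hard if $k$ is part of the input \citep{dm} and for every fixed $k\geq 2$ \citep{matuschke}.
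The latter work restricts the interdictor by a compatibility graph as an intermediate step.
Its reductions concern an exact threshold for the flow value rather than the ratios studied here.
Small families of flows which are prepared for one arc failure are constructed by \citet{ahi}.

The closest work on several classes of arcs is due to \citet{kratsch}.
They show that it is NP-hard to decide whether $j$ arcs of one color and $k$ arcs of another can separate $s$ from $t$, and they solve this problem by a flow-guided search tree of size $2^{O((j+k)^2)}$.
If no such cut exists, the flows at the leaves of their tree provide $2^{O((j+k)^2)}$ paths of which one survives in every scenario.
We are not aware of a better upper bound, of an upper bound on the interdiction gap for general capacities, or of a lower bound beyond the elementary $(j+1)(k+1)$.

\sectionheadline{Our contribution}

Let $\rho(j,k)$ be the worst-case interdiction gap, and let $\pi(j,k)$ be the worst-case number of paths needed for a positive robust value.
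Our main result is that, for $j\geq2$ and $k\geq1$,
\begin{align}
\label{eq:main}
\frac{j}{2}\left\lfloor \frac{j}{160\,k^2\ln j}\right\rfloor^{k}
\;\leq\; \rho(j,k),\ \pi(j,k) \;\leq\; (k+1)(j+1)^{k+1}.
\end{align}
For fixed $k$, the two sides differ by a factor $O(\log^k j)$.
More generally, both quantities equal $j^{(1+o(1))(k+1)}$ if $j\to\infty$ and $k=j^{o(1)}$.
For $k=1$ we remove the logarithm, so a single exposed failure turns linear into quadratic growth.
For fixed $k$, the exponent $k+1$ persists if the exposed budget is divided among further classes.

The lower bound limits every procedure which solves the two-class model by generating paths and scenarios.
On a network with $9k+3$ nodes and $j=O(k^2)$, the primal bound is not positive before $2^k$ paths are present, and the dual bound from $n$ scenarios is off by a factor of at least $2^k/n$.

Finally, we show that both worst-case quantities equal $(j+1)(k+1)$ for $s$-$t$-planar networks.
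This class contains the series graphs in the computational study of \citet{mpw}.

\sectionheadline{Outline}

Section~\ref{sec:model} fixes the model.
The upper bound in (\ref{eq:main}) is proven in Section~\ref{sec:upper}.
Section~\ref{sec:lower} contains the lower bound and its consequences, and Section~\ref{sec:planar} treats planar networks.
We close with the questions that remain open.

\section{Robust flow model}
\label{sec:model}

\sectionheadline{Regular and exposed arcs}

A network is a directed graph $G=(V,E)$, possibly with parallel arcs, with capacities $u_e>0$ and distinct nodes $s,t$.
Its arcs are partitioned into safe arcs $E_0$, regular arcs $E_1$ and exposed arcs $E_2$.
Safe arcs never fail.
They also occur in the instances of \citet{mpw}, and Section~\ref{sec:lower} shows that (\ref{eq:main}) does not depend on them.
The set of scenarios is
\begin{align*}
\Omega_{j,k}=\{\eta\subseteq E_1\cup E_2 : |\eta\cap E_1|\leq j,\ |\eta\cap E_2|\leq k\}.
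\end{align*}
Requiring equality, as Mies et al.\ do, gives the same worst case if $|E_1|\geq j$ and $|E_2|\geq k$.

Let $\mathcal P$ be the set of $s$-$t$-paths, and let $\mathcal F$ consist of all $x\in\mathbb R_{\geq0}^{\mathcal P}$ with $\sum_{P\ni e}x_P\leq u_e$ for every arc $e$.
A path \emph{avoids} $\eta$ if it contains no arc of $\eta$.
We write $\val_\eta(x)$ for the total flow on such paths, and $\rval(x)=\min_{\eta\in\Omega_{j,k}}\val_\eta(x)$.
The robust flow value and the interdiction value are
\begin{align*}
f^*=\max_{x\in\mathcal F}\ \min_{\eta\in\Omega_{j,k}}\val_\eta(x)
\qquad\text{and}\qquad
\nu=\min_{\eta\in\Omega_{j,k}}\ \max_{x\in\mathcal F}\val_\eta(x).
\end{align*}
Clearly $f^*\leq\nu$, and both are positive if and only if every scenario is avoided by some path.
Let $\delta^+(W)$ denote the set of arcs leaving a node set $W$.
If $s\in W$ and $t\notin W$, then
\begin{align}
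\label{eq:cut}
\sum_{e\in\delta^+(W)\setminus\eta}u_e\geq\nu\qquad\text{for all }\eta\in\Omega_{j,k}.
\end{align}

We define $\rho(j,k)$ as the supremum of $\nu/f^*$ over all networks with $\nu>0$.
Likewise, $\pi(j,k)$ is the least number such that every network with $\nu>0$ has a flow of positive robust value on at most that many paths.
Both functions are symmetric in $j$ and $k$.

\sectionheadline{Exclusive scenarios}

All our examples have the following form.

\begin{definition}
A network is \emph{$N$-exclusive} for $(j,k)$ if all capacities are one, a single arc leaves $s$, every scenario in $\Omega_{j,k}$ is avoided by some $s$-$t$-path, and there are $N$ scenarios in $\Omega_{j,k}$ no two of which are avoided by the same $s$-$t$-path.
\end{definition}

\begin{lemma}\label{lem:exclusive}
In an $N$-exclusive network, $\nu=1$ and $f^*\leq 1/N$, and every flow of positive robust value uses at least $N$ paths.
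\end{lemma}

\begin{proof}
Every flow has total value at most one, and every scenario leaves a path of capacity one. Hence $\nu=1$.
Each path contributes to $\val_\eta(x)$ for at most one of the $N$ scenarios.
So these $N$ values sum to at most one, and they can only all be positive if $x$ uses at least $N$ paths.
\end{proof}

As an example, connect in series one safe arc, $j+1$ parallel regular arcs and $k+1$ parallel exposed arcs.
The scenarios which spare exactly one arc of each bundle show that this network is $(j+1)(k+1)$-exclusive.

\section{An upper bound by random augmentation}
\label{sec:upper}

We build $k+1$ paths which share no exposed arc by $k+1$ augmentations, each along a random path which is unlikely to use any given regular arc.
Measuring progress by the flow value, and extracting a cut within the budgets when no augmentation is possible, follows \citet{kratsch}.
Here, only the exposed budget determines the number of rounds.

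\begin{theorem}\label{thm:upper}
For all $j,k\geq0$, both $\rho(j,k)$ and $\pi(j,k)$ are at most $(k+1)(j+1)^{k+1}$.
\end{theorem}

\begin{proof}
Fix a network and a number $\theta$ with $0<\theta\leq\nu$.
An \emph{$r$-family} is a list of $r$ paths from $\mathcal P$, with repetitions allowed, such that no exposed arc lies on two members of the list.
Consider an $r$-family with $r\leq k$, and let $g_e$ be the number of its paths through $e$.
Call $e$ \emph{blocked} if it is exposed and $g_e=1$.
We define an auxiliary network on $V$.
It contains a reversed copy of capacity one of every arc with $g_e\geq1$.
It also contains a forward copy of every arc $e$ which is not blocked, with capacity
\begin{align*}
\min\left\{\frac{u_e}{\theta},\frac1{j+1}\right\}\ \text{ if $e$ is regular},
\qquad
\min\left\{\frac{u_e}{\theta},1\right\}\ \text{ otherwise}.
\end{align*}

We claim that the auxiliary network admits an $s$-$t$-flow of value one.
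Otherwise, it has a cut $W$ of capacity less than one.
No reversed arc leaves $W$.
Hence no path of the family enters $W$, each of them leaves $W$ exactly once, and $\delta^+(W)$ contains at most $r\leq k$ blocked arcs.
Moreover, at most $j$ regular arcs in $\delta^+(W)$ have auxiliary capacity $1/(j+1)$.
These two sets of arcs together form a scenario $\eta$.
Since no auxiliary arc of capacity one leaves $W$, every arc $e\in\delta^+(W)\setminus\eta$ has auxiliary capacity $u_e/\theta$.
By (\ref{eq:cut}), the cut has capacity at least $\nu/\theta\geq1$, a contradiction.

A path decomposition of this unit flow defines a random simple $s$-$t$-path $Q$ which uses each auxiliary arc with probability at most its capacity.
Augmenting $g$ along $Q$ gives a nonnegative integral flow of value $r+1$ which is at most one on exposed arcs.
We decompose it into paths and cycles and discard the cycles.
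The result is an $(r+1)$-family.
In this step $g_e$ grows by at most one, and only if $Q$ uses the forward copy of $e$.

Starting with the empty family, $k+1$ such rounds produce a random $(k+1)$-family with $\mathbb E[g_e]\leq(k+1)u_e/\theta$ for all $e$.
Let $x_P$ be $\theta/(k+1)$ times the expected multiplicity of $P$ in this family. Then $x\in\mathcal F$.

Now fix any $\eta\in\Omega_{j,k}$.
In each round, conditionally on the previous ones, $Q$ uses the forward copy of some regular arc of $\eta$ with probability at most $j/(j+1)$.
Thus, with probability at least $(j+1)^{-(k+1)}$, the final family contains no regular arc of $\eta$.
The exposed arcs of $\eta$ meet at most $k$ of its paths, so in that event one of the paths avoids $\eta$.
Therefore
\begin{align*}
\rval(x)\geq\frac{\theta}{(k+1)(j+1)^{k+1}}.
\end{align*}
The choice $\theta=\nu$ proves the bound on $\rho$.

For the bound on $\pi$, choose $\theta=\min\{\nu,\min_e u_e\}$.
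All auxiliary capacities are then multiples of $1/(j+1)$.
By flow integrality, $Q$ can be chosen to take at most $j+1$ values in each round.
So at most $(j+1)^{k+1}$ final families occur, and $x$ uses at most $(k+1)(j+1)^{k+1}$ paths.
\end{proof}

For $k=0$, the theorem is the tight bound $j+1$ of \citet{bno}.
For larger $k$, it may seem wasteful to lose the factor $j+1$ anew in every round.
The next section shows that this loss is essentially unavoidable.

\section{Lower bounds}
\label{sec:lower}

The construction has two parts.
A gadget makes the $k$ exposed failures yield about $j^k$ exclusive scenarios.
A series composition of gadgets then gains another factor of order $j$ without any further exposed failure.

\sectionheadline{Gadgets in series}

\begin{definition}
A \emph{$(J,k)$-gadget of order $N$} is an acyclic graph of safe, regular and exposed arcs with three distinct nodes: a main entry $a$, a side entry $\sigma$ and an exit $b$.
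No arc enters $a$ or $\sigma$, no arc leaves $b$, and the following holds.
\begin{enumerate}
\item[(G1)] Some $\sigma$-$b$-path contains no exposed arc.
\item[(G2)] Let $\eta$ be a set of regular arcs and at most $k$ exposed arcs which meets every $a$-$b$-path.
Then $\eta$ contains at least $J$ regular arcs.
If $\eta$ also meets every $\sigma$-$b$-path, it contains at least $J+1$.
\item[(G3)] There are $N$ scenarios in $\Omega_{J,k}$, each of which meets every $a$-$b$-path, such that no $\sigma$-$b$-path avoids two of them.
\end{enumerate}
\end{definition}

A safe arc $(\sigma,b)$ with an isolated node $a$ is a $(0,k)$-gadget of order one.
Adding a regular arc $(a,b)$ to a gadget increases $J$ by one and preserves the order.
Adding an exposed arc $(a,b)$ does the same for $k$.
We refer to these operations as \emph{padding}.

The following composition was suggested by the stars with changing centers which \citet{ehk} use in temporal graph exploration.

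\begin{lemma}\label{lem:series}
For $J=0,\ldots,j$, let $H_J$ be a $(J,k)$-gadget of order $N_J$.
Then these gadgets and $j+2$ further arcs form an acyclic network which is $(N_0+\dots+N_j)$-exclusive for $(j,k)$.
\end{lemma}

\begin{proof}
Let $a_J,\sigma_J,b_J$ be the special nodes of $H_J$.
Identify $b_J$ with $a_{J+1}$ for $J<j$, and put $t=b_j$.
Add a source $s$, a safe arc $(s,a_0)$ and regular arcs $e_J=(a_0,\sigma_J)$ for $J=0,\ldots,j$.
All capacities are one. The network is acyclic.

Suppose that $\eta\in\Omega_{j,k}$ meets all $s$-$t$-paths.
Let $J$ be the largest index such that $a_J$ can be reached from $s$ after the removal of $\eta$.
Then none of $b_J,\ldots,b_j$ can be reached.
For each $J'>J$, property (G1) shows that $\eta$ contains $e_{J'}$ or a regular arc of $H_{J'}$.
Within $H_J$, the set $\eta$ meets all $a_J$-$b_J$-paths, and it meets all $\sigma_J$-$b_J$-paths unless $e_J\in\eta$.
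By (G2), it contains at least $J+1$ regular arcs from $H_J$ and $e_J$ together.
This makes $(j-J)+(J+1)>j$ regular arcs, a contradiction.

Now extend each of the $N_J$ scenarios of $H_J$ by the arcs $e_{J+1},\ldots,e_j$.
The result lies in $\Omega_{j,k}$.
An $s$-$t$-path which avoids it has to traverse $H_J$, and by (G3) it cannot do so from the main entry.
So its second arc is $e_J$.
Thus, the path determines $J$, and by (G3) it also determines the scenario of $H_J$.
\end{proof}

\sectionheadline{One exposed failure}

For $k=1$, a star serves as the gadget.

\begin{theorem}\label{thm:one}
For all $j\geq0$, both $\rho(j,1)$ and $\pi(j,1)$ lie between $\binom{j+2}{2}$ and $2(j+1)^2$.
\end{theorem}

\begin{proof}
Take nodes $w_0,\ldots,w_J$, exposed arcs $(a,w_l)$, safe arcs $(\sigma,w_l)$ and regular arcs $(w_l,b)$.
Property (G1) is clear.
One exposed arc meets only one of the $J+1$ disjoint $a$-$b$-paths, and all $J+1$ regular arcs are needed to separate $\sigma$ from $b$. This gives (G2).
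For (G3), the $l$-th scenario consists of $(a,w_l)$ and all arcs $(w_{l'},b)$ with $l'\neq l$.
So we have a $(J,1)$-gadget of order $J+1$.
Since $\sum_{J=0}^j(J+1)=\binom{j+2}2$, the claim follows from Lemmas~\ref{lem:series} and~\ref{lem:exclusive} and Theorem~\ref{thm:upper}.
\end{proof}

\sectionheadline{Several exposed failures}

For larger $k$, we would like each exposed failure to select one of $q$ options in a group of its own.
It does not suffice to use $k$ stars, because the interdictor may spend two exposed failures in one star and cut another star completely.
We therefore add arcs which make it cheapest to select one option from each group.
Connecting all pairs of options would cost about $q^2$ regular failures.
Instead, the options are words of an error-correcting code, and they interact only through their $O(\log q)$ letters.
We write $[n]=\{1,\ldots,n\}$.

\begin{lemma}\label{lem:code}
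Let $k,d,q\geq1$, and let $C\subseteq\{0,1\}^d$ consist of $q$ words, any two of which differ in at least $d/4$ positions.
For $J=8k^2dq-3kd$, there is a $(J,k)$-gadget of order $q^k$ with $kq+7kd+2$ nodes and $O(k^2dq)$ arcs.
\end{lemma}

\begin{proof}
Besides $a$, the gadget has nodes $\sigma=v_0,v_1,\ldots,v_{kd}=b$ and a \emph{selector} $y_{i,c}$ for each $i\in[k]$ and $c\in C$.
For each triple $\tau=(i,h,\alpha)\in[k]\times[d]\times\{0,1\}$, it has a \emph{hub} $z_\tau$ and two nodes $p_\tau,p'_\tau$.
The first index $i$ of a selector or a triple is its \emph{group}.
The arcs are the following, where $n=(i-1)d+h$ for $\tau=(i,h,\alpha)$.
\begin{center}
\begin{tabular}{cll}
\toprule
Type & Arcs & Number and class\\
\midrule
1 & $(a,y_{i,c})$ & $8kd$ regular\\
2 & $(y_{i,c},b)$ & one exposed\\
3 & $(y_{i,c},z_{i,h,c_h})$ and $(y_{i,c},p_{i,h,1-c_h})$ for $h\in[d]$ & one safe each\\
4 & $(y_{i,c},z_\tau)$ for every $\tau$ outside group $i$ & $4$ regular\\
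5 & $(z_\tau,b)$ & $4k$ regular\\
6 & $(p_\tau,p'_\tau)$, the \emph{gate} of $\tau$ & one regular\\
7 & $(v_{n-1},p_\tau)$, $(p'_\tau,v_n)$ and $(p'_\tau,z_\tau)$ & one safe each\\
\bottomrule
\end{tabular}
\end{center}
Thus, $\sigma$ is joined to $b$ by a chain which offers two gates for each pair $(i,h)$.
This proves (G1).
The graph is acyclic, as is seen by listing $a$, the selectors, the chain without $b$, the hubs, and finally $b$.

\emph{Property (G2).}
Let $\eta$ be as in (G2), and let $X$ be the set of nodes which can be reached from $a$ after the removal of $\eta$.
Then $b\notin X$ and $\delta^+(X)\subseteq\eta$. In particular, no safe arc leaves $X$.
Call a selector, and its word, \emph{chosen} if it lies in $X$.
Let $m_i$ be the number of chosen selectors in group $i$, and let $m=\sum_im_i$.
The arcs of type~2 show that $m\leq k$.

We collect a set $R$ of distinct regular arcs in $\delta^+(X)$ as follows.
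\begin{itemize}
\item For each selector which is not chosen, take its arcs of type~1. These are $8kd(kq-m)$ arcs in total.
\item For each $\tau$ with $z_\tau\in X$, take its $4k\geq4m$ arcs of type~5.
\item For each $\tau$ in group $i$ with $z_\tau\notin X$, take the $4(m-m_i)$ arcs of type~4 from chosen selectors to $z_\tau$. If $m_i\geq1$, also take the gate of $\tau$.
\end{itemize}
To justify the last step, let $\tau=(i,h,\alpha)$ with $z_\tau\notin X$ and $m_i\geq1$.
By the arcs of type~3, every chosen word $c$ of group $i$ has $c_h=1-\alpha$, and hence $p_\tau\in X$.
The safe arc $(p'_\tau,z_\tau)$ shows that $p'_\tau\notin X$. So the gate leaves $X$.

Each of the $2kd$ triples therefore contributes at least $4m$ arcs to $R$, except for those with $z_\tau\notin X$ and $m_i\geq1$, which contribute $4m-(4m_i-1)$.
As just seen, an exceptional triple requires a position $h$ at which all chosen words of its group agree, and each such position gives at most one exceptional triple.
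The total shortfall of group $i$ is consequently zero if $m_i=0$, at most $3d$ if $m_i=1$, and at most
\begin{align*}
\frac{3d}{4}\,(4m_i-1)<3dm_i\qquad\text{if }m_i\geq2.
\end{align*}
Summation yields
\begin{align*}
|R|\;\geq\;8kd(kq-m)+2kd\cdot4m-3dm\;=\;8k^2dq-3dm\;\geq\;J.
\end{align*}
This is the first part of (G2).

If $\eta$ contains exactly $J$ regular arcs, then these are the arcs of $R$, and equality holds throughout.
Hence $m=k$ and no $m_i$ exceeds one, so every group $i$ has exactly one chosen word $c^i$.
The hubs of the triples $(i,h,c^i_h)$ lie in $X$, so their gates are not in $R$.
The path along the chain through these gates avoids $\eta$.
This is the second part of (G2).

\emph{Property (G3).}
For $(c^1,\ldots,c^k)\in C^k$, let $X$ consist of $a$, the selectors $y_{i,c^i}$, the hubs $z_{i,h,c^i_h}$ and the nodes $p_{i,h,1-c^i_h}$.
Put $\eta=\delta^+(X)$.
This set meets every $a$-$b$-path.
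It contains no safe arc and exactly $k$ exposed arcs.
Counting the types 1, 5, 4 and 6, it contains
\begin{align*}
8kd\cdot k(q-1)+kd\,\bigl(4k+4(k-1)+1\bigr)=J
\end{align*}
regular arcs.
A $\sigma$-$b$-path which avoids $\eta$ never enters $X$, since it could not leave again.
So at each pair $(i,h)$ it uses the gate of $(i,h,c^i_h)$, and it does not turn off to the hub behind that gate.
The path therefore determines $(c^1,\ldots,c^k)$, which proves (G3) with $N=q^k$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $j\geq2$, $k\geq1$ and $q=\lfloor j/(160k^2\ln j)\rfloor$.
Then $\rho(j,k)$ and $\pi(j,k)$ are at least $\frac j2q^k$.
If $q\geq1$, this is witnessed by an acyclic unit-capacity network with $O(j^2)$ arcs.
\end{theorem}

\begin{proof}
We may assume $q\geq1$. Let $d=\lceil8\ln j\rceil\leq10\ln j$.
By Hoeffding's inequality, at most $2^de^{-d/8}\leq2^d/j$ words of $\{0,1\}^d$ differ from a given word in fewer than $d/4$ positions.
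Since $q\leq j$, the greedy choice from the Gilbert--Varshamov bound yields a code $C$ as required in Lemma~\ref{lem:code}.
We obtain a $(J_0,k)$-gadget of order $q^k$ with $J_0\leq8k^2dq\leq j/2$ and $O(j)$ arcs.

Padding gives $(J,k)$-gadgets of order $q^k$ for $J_0\leq J\leq j$, that is, for at least $j/2$ values of $J$.
For $J<J_0$, we pad the gadget of order one.
Lemmas~\ref{lem:series} and~\ref{lem:exclusive} complete the proof.
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:lower} together establish (\ref{eq:main}).

\sectionheadline{Simultaneous separation}

The procedure of \citet{mpw} maintains a set $\mathcal P'$ of paths and a set $\mathcal N'$ of scenarios.
Its primal bound $f^p$ is the robust value of a feasible flow on $\mathcal P'$.
Its dual bound is $f^d=\max_{x\in\mathcal F}\min_{\eta\in\mathcal N'}\val_\eta(x)$.
The next theorem does not depend on how the two sets are initialized or extended.

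\begin{theorem}\label{thm:separation}
For every $k\geq1$ and $j=16k^2-3k$, there is an acyclic unit-capacity network with $9k+3$ nodes, $O(k^2)$ arcs and $f^*>0$ such that
\begin{align*}
f^p=0\ \text{ whenever }|\mathcal P'|<2^k,
\qquad
f^d\geq\frac{2^k}{|\mathcal N'|}\,f^*\ \text{ for every nonempty }\mathcal N'\subseteq\Omega_{j,k}.
\end{align*}
In particular, for any $\gamma\geq1$, the certificate $f^d\leq\gamma f^p$ requires at least $2^k$ paths and $2^k/\gamma$ scenarios.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:code} with $d=1$ and $C=\{0,1\}$.
Add a source $s$ and safe arcs $(s,a)$ and $(a,\sigma)$, and put $t=b$.
By (G2) and (G3), the network is $2^k$-exclusive.
Lemma~\ref{lem:exclusive} gives the claim on $f^p$, as well as $f^*\leq2^{-k}$.
For each scenario in $\mathcal N'$, send $1/|\mathcal N'|$ units along a path which avoids it.
This flow has total value one and is thus feasible. Hence $f^d\geq1/|\mathcal N'|$.
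\end{proof}

Padding the gadget in this proof also shows that $\rho(j,j)$ and $\pi(j,j)$ are at least $2^{\lfloor\sqrt j/4\rfloor}$.
So neither is bounded by a polynomial when the two budgets are equal.

\sectionheadline{Safe arcs and further classes}

Safe arcs can be eliminated from our examples.
Replace the safe arc leaving $s$ by $M>j$ parallel regular arcs of capacity $1/M$, and every other safe arc by $j+1$ parallel regular arcs of capacity one.
No scenario removes a whole bundle, so $\nu\geq1-j/M$.
The total flow is still at most one, and still no path avoids two of the $N$ exclusive scenarios.
Letting $M\to\infty$, all our lower bounds on $\rho$ and $\pi$ hold for networks with only regular and exposed arcs.

Dividing the exposed arcs further does not change the exponent of $j$.

\begin{theorem}\label{thm:classes}
Suppose that the exposed arcs are partitioned into classes with separate budgets $k_1,\ldots,k_L$ of sum $k\geq1$.
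For the corresponding worst-case gap and number of paths, Theorem~\ref{thm:lower} holds unchanged, and Theorem~\ref{thm:upper} holds with an additional factor $k^{k^2}$.
\end{theorem}

\begin{proof}
For the lower bound, assign the exposed arcs of $k_l$ of the $k$ groups to class $l$.
This creates no new scenario.
The exclusive scenarios remain admissible, as they contain at most one exposed arc per group.

For the upper bound, we insert the guessing step of \citet{kratsch} into the proof of Theorem~\ref{thm:upper}.
We maintain a set $U$, initially all exposed arcs, and only require that no arc of $U$ lies on two paths of the family.
Before augmenting an $r$-family, choose for each class $l$ independently a uniformly random set $I_l$ of $\min\{k_l,r\}$ of its paths.
Delete from $U$ all arcs of class $l$ on paths outside $I_l$.
An arc is now blocked if it lies in $U$ and has $g_e=1$.
A cut which each path leaves exactly once contains at most $k_l$ blocked arcs of class $l$, so the unit flow exists as before.

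If all exposed arcs of a scenario $\eta$ lie in $U$, then those of class $l$ meet at most $\min\{k_l,r\}$ paths.
Hence they all stay in $U$ with probability at least $\prod_lk^{-k_l}=k^{-k}$.
The guess is trivial for $r=0$ and has at most $k^k$ outcomes in each of the other $k$ rounds.
The remainder of the proof applies with the success probability divided, and the number of final families multiplied, by at most $k^{k^2}$.
\end{proof}

\section{Planar networks}
\label{sec:planar}

A network is $s$-$t$-planar if it is planar after adding an arc $(t,s)$.
In such networks, the interdiction value is a budgeted shortest path distance in the dual graph \citep{wollmer,phillips}, and dual distances define flows \citep{hassin}.
We combine these two classical ideas by averaging the flows which belong to all smaller pairs of budgets.

\begin{theorem}\label{thm:planar}
Every $s$-$t$-planar network with $\nu>0$ satisfies $\nu\leq(j+1)(k+1)f^*$ and has a flow of positive robust value on at most $(j+1)(k+1)$ paths.
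Both bounds are attained for all $j,k\geq0$.
\end{theorem}

\begin{proof}
The example at the end of Section~\ref{sec:model} shows that neither bound can be lowered.

For the upper bounds, we may assume that $G$ is connected.
Embed it together with an auxiliary arc $(t,s)$.
Let $\ell(e)$ and $r(e)$ be the faces to the left and to the right of an arc $e$, and let $\phi_0$ and $\phi_1$ be the left and right face of the auxiliary arc.
We use two facts.
\begin{enumerate}
\item[(P1)] A walk through the faces from $\phi_0$ to $\phi_1$ which crosses only arcs of $G$ crosses some arc of every $s$-$t$-path from left to right.
Indeed, the path and the auxiliary arc form a directed cycle with $\phi_0$ on its left and $\phi_1$ on its right.
\item[(P2)] Let $\Phi$ be a set of faces with $\phi_0\in\Phi$ and $\phi_1\notin\Phi$ such that $r(e)\in\Phi$ implies $\ell(e)\in\Phi$ for all $e\in E$.
Then there is an $s$-$t$-path all of whose arcs satisfy $\ell(e)\in\Phi$ and $r(e)\notin\Phi$.
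Indeed, $\mathbf 1_\Phi(\ell(e))-\mathbf 1_\Phi(r(e))$ is a nonnegative circulation with value one on the auxiliary arc.
\end{enumerate}

Let crossing an arc $e\in E$ cost $u_e$ from left to right and nothing from right to left.
For $0\leq j'\leq j$ and $0\leq k'\leq k$, let $D_{j',k'}(\phi)$ be the least cost of a walk from $\phi_0$ to $\phi$ across arcs of $G$, where the cost of up to $j'$ crossings of regular arcs and up to $k'$ crossings of exposed arcs is waived.
The waived arcs form a scenario.
If $\phi=\phi_1$, then by (P1) the arcs which are paid for meet every path avoiding this scenario.
Hence $D_{j',k'}(\phi_1)\geq\nu$.

For $\theta\in[0,\nu)$, the set $\Phi=\{\phi:D_{j',k'}(\phi)\leq\theta\}$ thus satisfies the assumptions of (P2).
Let $P_{j',k'}(\theta)$ be a resulting path, chosen as a function of $\Phi$.
Each of its arcs $e$ satisfies
\begin{align}
\label{eq:level}
D_{j',k'}(\ell(e))\leq\theta<D_{j',k'}(r(e))\leq D_{j',k'}(\ell(e))+u_e.
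\end{align}
So for fixed $j',k'$, an arc $e$ is used for a set of values $\theta$ of measure at most $u_e$.
Therefore
\begin{align*}
x_P=\frac1{(j+1)(k+1)}\sum_{j'=0}^j\sum_{k'=0}^k\int_0^\nu\mathbf 1\bigl[P_{j',k'}(\theta)=P\bigr]\,d\theta
\end{align*}
is a feasible flow.
Both bounds follow if we show that, for every $\theta$ and every $\eta\in\Omega_{j,k}$, one of the $(j+1)(k+1)$ paths $P_{j',k'}(\theta)$ avoids $\eta$.

Suppose that a regular arc $e$ lies on $P_{j',k'}(\theta)$.
Waiving the cost of one more crossing gives $D_{j'',k''}(r(e))\leq\theta$ for all $j''>j'$ and $k''\geq k'$.
By (\ref{eq:level}), the arc $e$ lies on none of the corresponding paths $P_{j'',k''}(\theta)$.
The same holds for an exposed arc and all $j''\geq j'$ and $k''>k'$.

Now start at $(j',k')=(0,0)$.
As long as $P_{j',k'}(\theta)$ contains an arc of $\eta$, pick one, and increase $j'$ if it is regular and $k'$ if it is exposed.
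By the previous paragraph, no arc is picked twice.
So $j'$ never exceeds $j$, $k'$ never exceeds $k$, and the process ends at a path which avoids $\eta$.
\end{proof}

Hence, experiments on series graphs cannot reveal the growth found in Section~\ref{sec:lower}, however their arcs are divided into regular and exposed ones.

\section{Conclusion}

For robust flows with $j$ regular and a fixed number $k$ of exposed failures, the worst-case interdiction gap and the worst-case number of paths needed for a positive value are of order $j^{k+1}$ up to logarithmic factors.
In $s$-$t$-planar networks, they equal $(j+1)(k+1)$.
When both budgets grow, generating paths and scenarios can require a number of steps exponential in the number of nodes before any constant ratio is certified.

Two gaps remain.
For fixed $k\geq2$, we do not know whether the logarithmic factors in (\ref{eq:main}) can be removed.
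For equal budgets, our results only place $\rho(k,k)$ and $\pi(k,k)$ between $2^{\Omega(\sqrt k)}$ and $2^{O(k\log k)}$.

\begin{thebibliography}{99}

\bibitem[Ahi et~al.(2025)]{ahi}
Ahi, M., Choudhary, K., Pande, S., Pushpraj, and Saggi, L. (2025).
Maximum-flow and minimum-cut sensitivity oracles for directed graphs.
arXiv:2512.00153.

\bibitem[Aneja et~al.(2001)]{aneja}
Aneja, Y.~P., Chandrasekaran, R., and Nair, K.~P.~K. (2001).
Maximizing residual flow under an arc destruction.
\emph{Networks}, 38(4):194--198.

\bibitem[Bertsimas et~al.(2016)]{bno}
Bertsimas, D., Nasrabadi, E., and Orlin, J.~B. (2016).
On the power of randomization in network interdiction.
\emph{Operations Research Letters}, 44(1):114--120.

\bibitem[Disser and Matuschke(2020)]{dm}
Disser, Y. and Matuschke, J. (2020).
The complexity of computing a robust flow.
\emph{Operations Research Letters}, 48(1):18--23.

\bibitem[Erlebach et~al.(2021)]{ehk}
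Erlebach, T., Hoffmann, M., and Kammer, F. (2021).
On temporal graph exploration.
\emph{Journal of Computer and System Sciences}, 119:1--18.

\bibitem[Hassin(1981)]{hassin}
Hassin, R. (1981).
Maximum flow in $(s,t)$ planar networks.
\emph{Information Processing Letters}, 13(3):107.

\bibitem[Kratsch et~al.(2018)]{kratsch}
Kratsch, S., Li, S., Marx, D., Pilipczuk, M., and Wahlstr\"om, M. (2018).
Multi-budgeted directed cuts.
arXiv:1810.06848.

\bibitem[Matuschke(2025)]{matuschke}
Matuschke, J. (2025).
Stronger hardness for maximum robust flow and randomized network interdiction.
arXiv:2511.06505.

\bibitem[Mies et~al.(2017)]{mpw}
Mies, F., Peis, B., and Wierz, A. (2017).
Computational methods for path-based robust flows.
arXiv:1705.08161.

\bibitem[Phillips(1993)]{phillips}
Phillips, C.~A. (1993).
The network inhibition problem.
In \emph{Proceedings of the 25th ACM Symposium on Theory of Computing}, pages 776--785.

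\bibitem[Wollmer(1964)]{wollmer}
Wollmer, R. (1964).
Removing arcs from a network.
\emph{Operations Research}, 12(6):934--940.

\end{thebibliography}

\end{document}
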